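# Ensemble Size and Long-Time Accuracy of Optimal Particle Filters When 3DVAR Is Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

A data assimilation algorithm is accurate if its long-time error is of the same order $\gamma$ as the noise. Kelly and Stuart asked whether optimal particle filters inherit accuracy from the Bayesian filtering distribution. They proved accuracy when the associated 3DVAR map is a global contraction, in which case one particle is enough. We study the number $N$ of particles needed without that hypothesis. We work in fixed dimension, with a bounded forecast map, linear observations, nondegenerate Gaussian noise and data generated by the model.

Our main theorem assumes a Lipschitz forecast map with *one* orbit along which 3DVAR converges from every initial condition and contracts locally in the norm of the proposal covariance. The map must be smooth near this orbit, and the signal must be able to reach it in $O(\log(1/\gamma))$ steps. Elsewhere 3DVAR may be unstable. For every $\delta>0$, the mean square difference between particle and Bayesian estimates is then at most $\gamma^{-q}N^{-1+\delta}$, uniformly in time, for small $\gamma$ and $N\le\exp(\varepsilon_\delta/\gamma^2)$. Polynomially many particles therefore inherit accuracy.

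Polynomially many particles are also necessary for fully observed, sufficiently regular models in which 3DVAR has a positive Lyapunov exponent. Both results apply to an explicit chaotic example, although their exponents are not matched. Without a synchronizing orbit, $\exp(c/\gamma^2)$ particles still suffice, and an example shows that this order can be necessary. All results hold for the standard and the Gaussianized optimal particle filter.

## 1 Introduction

### 1.1 Background and Literature Review

Filtering uses a stream of noisy observations to correct the forecasts of a dynamical model. When the dynamics are chaotic, the corrections must offset a persistent growth of errors. The Bayesian filtering distribution achieves this for a wide class of partially observed systems: if the noise has size $\gamma$, its mean square error remains $O(\gamma^2)$ at large times [17]. This distribution can rarely be computed, so one needs to know which approximations share the property, and at what cost.

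Kelly and Stuart [11] posed this question for the optimal particle filter (OPF) [10] and for its Gaussianized, or fully adapted, version (GOPF) [15]. In both algorithms each particle takes a randomly perturbed step of the fixed-gain method 3DVAR. They proved accuracy for every fixed ensemble size when that step is a global contraction. The argument makes no use of the importance weights, and it applies equally to one particle. It leaves open whether weighting and resampling can maintain accuracy when 3DVAR fails.

Large-ensemble theory does not settle the matter. The consistency bounds of [11] grow like $\exp(ck/\gamma^2)$ at time $k$. Classical time-uniform bounds [7, 13] involve mixing constants which, even on a compact space, are exponentially small in $\gamma^{-2}$. Weaker hypotheses give time-averaged consistency without a rate [19], or control of the asymptotic variance [9, 20].

More recently, Lyapunov conditions have given time-uniform estimates on non-compact spaces [3, 21]. The paper [3] also shows that unstable linear dynamics can make a fixed ensemble diverge. Del Moral and Gerber [6] allow unstable dynamics, with confinement supplied by the likelihood, under conditions that model-generated data satisfy only over finite horizons. Crisan and Ghil [4] raise the time-uniform analysis of particle filters for unstable dynamics as a goal. We know of no earlier bound for the unmodified optimal filters that is uniform in time, polynomial in $1/\gamma$, and valid when 3DVAR is unstable.

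### 1.2 Our Contributions

We use the conditionally Gaussian model of [11], in fixed dimension and with data generated by the model. For both optimal filters we prove the following.

1. **One synchronizing orbit makes polynomial ensembles sufficient.** Suppose that 3DVAR synchronizes along one accessible orbit, in the sense of Assumption 2.2. Then the particle filter approximates the Bayesian filter at almost the Monte Carlo rate, uniformly in time, with a constant polynomial in $1/\gamma$ (Theorem 4.1). This holds for small $\gamma$ and $N\le\exp(\varepsilon/\gamma^2)$.

2. **Polynomial ensembles are necessary.** Suppose that the model is fully observed and sufficiently regular, and that 3DVAR has a positive Lyapunov exponent. Then the Bayesian filter is accurate, but the particle filter is not accurate for any $N\le\gamma^{-\theta}$, for some $\theta>0$ (Theorem 5.2). For fixed ensembles, the question of [11] therefore has a negative answer.

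3. **The worst case is exponential.** For every bounded forecast map, $\exp(c/\gamma^2)$ particles inherit accuracy (Theorem 4.2 and Corollary 5.1). In a two-dimensional example with an accurate Bayesian filter, the error is of order one for all $N\le\exp(\varepsilon/\gamma^2)$ (Theorem 5.3).

Section 5.4 gives a chaotic map to which the first two results both apply. We do not determine the optimal power of $1/\gamma$, and we do not claim that Assumption 2.2 is necessary.

The first result compares two time scales. An ensemble that covers the signal goes on approximating the Bayesian filter for a time polynomial in $N$. An ensemble that has lost the signal recovers when the signal next follows the synchronizing orbit, and this takes a time polynomial in $1/\gamma$.

The main difficulty is the last stage of recovery. Resampling can favour extreme values of the proposal noise at every step. Contraction alone therefore brings the particles only to a distance $R\gamma\sqrt{\log N}$ from the signal, with $R$ a constant. We need $R$ to be arbitrarily small, and we obtain this by showing that selection cannot push a typical ancestral line outwards (Lemma 4.4).

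Several ingredients come from elsewhere. It is familiar in chaos synchronization that transverse stability varies between the orbits of an attractor [1, 14]. We use the martingale for unnormalized particle estimates [5], an envelope bound from universal coding [18], and local couplings of the conditioned signal [8, 12]. Counting particles along prescribed paths is a method from branching processes [2]. The first lower bound uses a version of Pliss's lemma [16].

### 1.3 Structure of Article and Notation

Section 2 introduces the model and proves a forgetting estimate for the filtering distribution. Section 3 describes the particle filters. Section 4 proves time-uniform consistency. Section 5 treats accuracy, the lower bounds and the examples.

We write $|\cdot|$ for Euclidean vector and operator norms, $\mu(f)=\int f\,d\mu$, and $d_{\rm TV}$ for total variation distance. Conditional densities are written $p(\cdot\mid\cdot)$. The letter $c$ denotes a finite constant that may change from line to line. It may depend on the model, but not on $\gamma$, $N$, time or the initial law. Unless stated otherwise, $\mathbb E$ averages over the signal, the data and the algorithm.

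## 2 Bayesian Data Assimilation

### 2.1 Set-Up

The following assumption holds throughout.

**Assumption 2.1.** The map $\psi:\mathbb R^d\to\mathbb R^d$ is bounded and measurable. The signal and data satisfy
$$u_{k+1}=\psi(u_k)+\xi_k,\qquad y_{k+1}=Hu_{k+1}+\eta_{k+1},$$
where $u_0\sim\mu_0$, $\xi_k\sim N(0,\Sigma)$ and $\eta_k\sim N(0,\Gamma)$ are independent. Here $\Sigma=\gamma^2\Sigma_0$ and $\Gamma=\gamma^2\Gamma_0$, with $\Sigma_0,\Gamma_0$ fixed and positive definite, and $0<\gamma\le1$.

Let $Y_k=(y_1,\dots,y_k)$. The filtering distribution $\mu_k$ is the law of $u_k$ given $Y_k$, and $m_k$ is its mean. Let $P(x,\cdot)=N(\psi(x),\Sigma)$. We use the same symbol for a kernel and its density. Set
$$S=H\Sigma H^*+\Gamma,\qquad K=\Sigma H^*S^{-1},\qquad C=(I-KH)\Sigma=\gamma^2C_0 .$$
The matrices $K$ and $C_0$ do not depend on $\gamma$, and $C_0$ is positive definite.

Let $g_k(x)$ be the density of $N(H\psi(x),S)$ at $y_k$, and let
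$$Q_k(x,\cdot)=N\big((I-KH)\psi(x)+Ky_k,\;C\big).$$
Bayes' formula gives
$$g_k(x)\,Q_k(x,v)=P(x,v)\,p(y_k\mid u_k=v).\tag{2.1}$$
The signal satisfies the recursion
$$x_{k+1}=(I-KH)\psi(x_k)+Ky_{k+1}+\zeta_k\tag{2.2}$$
with $\zeta_k=(I-KH)\xi_k-K\eta_{k+1}$, and these variables are i.i.d. $N(0,C)$. With $\zeta_k=0$, the recursion (2.2) is 3DVAR.

### 2.2 Connection With 3DVAR

Write $\|x\|=|C_0^{-1/2}x|$, and use the same symbol for the induced operator norm. Let $J(x)=(I-KH)D\psi(x)$.

**Assumption 2.2.** The map $\psi$ is Lipschitz and has an orbit $z_{j+1}=\psi(z_j)$, $j\ge0$, with the following properties.

- **(a) Local contraction.** The map $\psi$ is $C^1$ near the closure of the orbit. With $\alpha_j=\|J(z_j)\|$, there is an integer $m$ such that $\alpha_j\cdots\alpha_{j+m-1}\le\frac12$ for all $j$.
- **(b) Synchronization.** Every solution of $x_{j+1}=(I-KH)\psi(x_j)+KHz_{j+1}$ satisfies $x_j-z_j\to0$.
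- **(c) Accessibility.** For all small $\gamma$ and every $x_0$, there are points $x_1,\dots,x_k$ with $x_k=z_0$, $1\le k\le c\log(1/\gamma)$ and $|x_{j+1}-\psi(x_j)|\le\gamma$.

**Remark 2.3.** One unstable fixed point in a chaotic attractor can serve as the orbit. Global contraction of $(I-KH)\psi$ in the norm $\|\cdot\|$ would give (b), and the bound in (a), along every orbit. Unlike [11], we prescribe the norm, because Lemma 4.4 uses it.

If $\Sigma_0=r^2I$, $\Gamma_0=I$ and $H$ selects coordinates, then $\alpha_j=|WD\psi(z_j)W|$. Here $W$ multiplies the observed coordinates by $(1+r^2)^{-1/2}$ and fixes the others. For large $r$, condition (a) thus asks for contraction of the unobserved modes along the orbit. ∎

**Lemma 2.4.** *Let Assumption 2.2 hold, and fix a bounded set of initial points. There are $\rho>0$ and $a\in(0,1)$ such that any sequence starting in this set and satisfying*
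$$x_{j+1}=(I-KH)\psi(x_j)+KHz_{j+1}+e_j,\qquad |e_j|\le\rho,$$
*obeys $|x_j-z_j|\le ca^j+c\sum_{i<j}a^{j-i}|e_i|$.*

*Proof.* By (a), there are $\kappa>0$ and $a<1$ such that any product of $k$ consecutive numbers $\alpha_j+\kappa$ is at most $ca^k$. Since $D\psi$ is uniformly continuous near the orbit, there is a tube of fixed radius around it in which
$$\|x_{j+1}-z_{j+1}\|\le(\alpha_j+\kappa)\|x_j-z_j\|+\|e_j\|.$$
Hence there is $\rho'>0$ such that, for small $\rho$, a sequence with $|x_j-z_j|<\rho'$ at some time stays in the tube afterwards.

By (b) and continuity, each initial point has a neighbourhood from which all sequences satisfy $|x_j-z_j|<\rho'$ at a fixed time, provided $\rho$ is small. Compactness gives a common $\rho$ and a bounded entrance time. Before that time the sequence is bounded, because $\psi$ is. After it, we iterate the displayed inequality. ∎

Apply the lemma to the set of points $(I-KH)\psi(x)+KHz_0+e$ with $|e|\le1$. Let $n_1$ be the least integer with $a^{n_1}\le\gamma$, and let $L\le\log(1/\gamma)$ be a positive integer. We say that a *visit* starts at time $t$ if
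$$|u_{t+j}-z_j|\le\gamma\quad\text{and}\quad|\eta_{t+j}|\le\gamma\qquad\text{for }0\le j\le n_1+L+1.$$

**Lemma 2.5.** *Let Assumption 2.2 hold and let $\gamma$ be small.*

*(i) There are $q_1>0$ and $T\le c\log(1/\gamma)$ such that, given the past at any time $s$, a visit starts and ends in $(s,s+T]$ with probability at least $\gamma^{q_1}$.*

*(ii) Suppose that a visit starts at $t$, and that $(x_k)$ satisfies (2.2) from time $t-1$ onwards with all $|\zeta_k|$ below a small fixed constant. Then, for $n_1\le j\le n_1+L+1$,*
$$|x_{t+j}-z_j|\le c\gamma+c\sum_{i<j}a^{j-i}|\zeta_{t+i}|.\tag{2.3}$$
*The constants, including $q_1$, do not depend on $L$ or $\gamma$.*

*Proof.* For (i), take the sequence in (c) starting from $u_s$, and continue it along $(z_j)$. Suppose that the signal is within $\gamma$ of this sequence at one step. Since $\psi$ is Lipschitz, there is a probability bounded below that it is within $\gamma$ at the next step and that the observation noise is at most $\gamma$. There are $O(\log(1/\gamma))$ steps.

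For (ii), apply Lemma 2.4 with $e_j=\zeta_{t+j}+K(y_{t+j+1}-Hz_{j+1})=\zeta_{t+j}+O(\gamma)$. ∎

### 2.3 Forgetting of the Initial Condition

Here $N\ge3$ is a precision parameter. It will later be the ensemble size. Put $\ell=\sqrt{\log N}$. Let $B(x)$ be the ball with centre $\psi(x)$ and radius $c_1\gamma\ell$, where $c_1$ is chosen so that $P(x,B(x)^c)\le N^{-2}$.

Given $D\ge0$, call $x$ and $x'$ *close* if $|\psi(x)-\psi(x')|\le\gamma D$. For close points the Gaussian densities satisfy
$$M^{-1}\le\frac{P(x,v)}{P(x',v)}\le M\quad\text{for }v\in B(x)\cup B(x'),\qquad M=e^{c_2(D^2+D\ell)}.\tag{2.4}$$

We treat two regimes together. Each specifies $D$ and a time scale $n$.

- **Regime G (general).** Take $D=2\sup|\psi|/\gamma$, so that all pairs of points are close, and $n=\lceil4M^2\ell^2\rceil+1$.
- **Regime S (synchronizing).** Assumption 2.2 holds and $\beta\in(0,1)$ is fixed. Take $D=\beta\ell$ and $n=\lceil\gamma^{-q_1-1}M^2\ell^2\rceil$. We choose $L$ large depending on $\beta$, then $\varepsilon$ small, and require
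$$\gamma\le\varepsilon,\qquad\gamma^{-1}\le N\le\exp(\varepsilon/\gamma^2).$$

In regime S, both $1/\ell$ and $\gamma\ell$ tend to zero with $\varepsilon$, and $T\le c\ell^2$. Divide any $n-1$ consecutive steps into blocks of length $T$. For small $\varepsilon$,
$$\gamma^{q_1}\times(\text{number of complete blocks})\ge16M^2\ell^2.\tag{2.5}$$

**Theorem 2.6.** *In either regime, for every initial law and every $k$ with $n\le k\le N$,*
$$\mathbb E\,d_{\rm TV}\big(\mathbb P(u_k\in\cdot\mid u_1,Y_k),\,\mu_k\big)\le c/N .$$

*Proof.* *Step A.* Given $Y_k$, the signal is a Markov chain with kernels
$$R_j(x,dv)=\frac{P(x,dv)\,h_j(v)}{Z_j(x)},\qquad h_j(v)=p(y_{j+1},\dots,y_k\mid u_{j+1}=v),$$
where $Z_j$ normalizes. Draw $u_1$ and $u_1'$ independently from the law of $u_1$ given $Y_k$. Run two copies of the chain from these points, using a maximal coupling at each step. Each copy, together with the data, has the law of the model. The expectation in the theorem is at most $\mathbb P(u_k\ne u_k')$.

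*Step B.* Call $x$ *ordinary* at time $j$ if $R_j(x,B(x))\ge\frac12$. Since $\mathbb E\,R_j(u_j,B(u_j)^c)\le N^{-2}$, both copies are ordinary at all times except with probability $4/N$.

Suppose that $x$ and $x'$ are ordinary and close. By (2.4),
$$Z_j(x')\le2\int_{B(x')}P(x',dv)h_j(v)\le2MZ_j(x).$$
Thus $R_j(x',\cdot)\ge R_j(x,\cdot)/(2M^2)$ on $B(x)$, and the copies merge with probability at least $1/(4M^2)$. The probability of having $4M^2\ell^2$ such opportunities without merging is at most $e^{-\ell^2}=1/N$.

It remains to find $4M^2\ell^2$ times before $k$ at which the copies are close. In regime G this is immediate.

*Step C.* Consider regime S. By Lemma 2.5(i), (2.5) and Chernoff's bound, the first copy makes at least $4M^2\ell^2$ disjoint visits in $(1,n]$, except with probability $1/N$.

The second copy satisfies (2.2) with i.i.d. $N(0,C)$ noises $\zeta_j'$. Since $T\le c\ell^2$, a chi-squared tail bound shows that, except with probability $1/N$, we have $\sum|\zeta_j'|^2\le c\gamma^2\ell^2$ on every window of length $T+1$. If a visit of the first copy starts at $t$, then (2.3) and Young's convolution inequality give
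$$\sum_{j=n_1}^{n_1+L-1}|u'_{t+j}-u_{t+j}|^2\le c\gamma^2(L+\ell^2).$$
At one of these times, $|\psi(u'_{t+j})-\psi(u_{t+j})|\le c\gamma(1+\ell/\sqrt L)$. This is at most $\beta\gamma\ell$ when $L$ is large and $\varepsilon$ is small. Each visit therefore supplies a time at which the copies are close. ∎

## 3 Particle Filters With Resampling

In both algorithms, the particles $u_k^{(1)},\dots,u_k^{(N)}$ are drawn independently from a random measure $\nu_k$, with $\nu_0=\mu_0$. Their empirical measure is $\mu_k^N$ and their mean is $m_k^N$. The weights are $w_{k+1}^{(i)}\propto g_{k+1}(u_k^{(i)})$, normalized to sum to one.

### 3.1 Optimal Particle Filter

The OPF moves each particle and then resamples:
$$\hat u_{k+1}^{(i)}\sim Q_{k+1}(u_k^{(i)},\cdot),\qquad\nu_{k+1}=\sum_iw_{k+1}^{(i)}\,\delta_{\hat u_{k+1}^{(i)}} .$$

### 3.2 Gaussianized Optimal Particle Filter

The GOPF resamples and then moves, so that
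$$\nu_{k+1}=\sum_iw_{k+1}^{(i)}\,Q_{k+1}(u_k^{(i)},\cdot).$$

### 3.3 Ancestral Lines

For $k\ge1$, *generation $k$* means the points $\hat u_k^{(i)}$ for the OPF and the points $u_k^{(i)}$ for the GOPF. Set $\iota=1$ for the OPF and $\iota=0$ for the GOPF.

A member of generation $k$ with ancestral line $(x_j)_{j\le k}$ has weight proportional to $g_{k+1-\iota}(x_{k-\iota})$. Each member of generation $k+1$ independently chooses a parent according to these weights and then moves by $Q_{k+1}$. In particular, every ancestral line satisfies (2.2), where $\zeta_k$ is one of $N$ independent $N(0,C)$ variables drawn at that step.

All statements below apply to both filters.

## 4 Consistency Uniformly in Time

For $k\ge1$ define
$$\mathcal E_k^N=\sup_{|f|\le1}\mathbb E\,|\mu_k^N(f)-\mu_k(f)|^2+\mathbb E\,|m_k^N-m_k|^2 .$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There is $q<\infty$ such that, for every $\delta>0$, there is $\varepsilon>0$ for which*
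$$\sup_{k\ge1}\mathcal E_k^N\le\gamma^{-q}N^{-1+\delta}\qquad\text{whenever }\gamma\le\varepsilon\text{ and }N\le\exp(\varepsilon/\gamma^2).$$

**Theorem 4.2.** *Let Assumption 2.1 hold. For every $\delta>0$ there is $c_\delta<\infty$ such that, for all $\gamma\le1$ and $N\ge1$,*
$$\sup_{k\ge1}\mathcal E_k^N\le\exp(c_\delta/\gamma^2)\,N^{-1+\delta}.$$

We prove these through two lemmas. Test functions in the proofs may depend on the latest observation.

### 4.1 Finite Horizons

Averaging over the data replaces the usual exponential dependence on the horizon by a polynomial one.

**Lemma 4.3.** *For every initial law, every $k\ge1$ and every $|f|\le1$,*
$$\mathbb E\,|\mu_k^N(f)-\mu_k(f)|^2\le c\,k^3\gamma^{-2d}/N.$$

*Proof.* *Step A.* Let $\bar P(v)=\sup_xP(x,v)$ and $V=\int\bar P$. Since $\psi$ is bounded, $1\le V\le c\gamma^{-d}$. Put $\Lambda_{j,j}=1$ and, for $j<l$,
$$\Lambda_{j,l}=\frac{\int\bar P(v)\,p(y_{j+1},\dots,y_l\mid u_{j+1}=v)\,dv}{p(y_{j+1},\dots,y_l\mid Y_j)}.$$
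Then
$$\sup_x\frac{p(y_{j+1},\dots,y_l\mid u_j=x)}{p(y_{j+1},\dots,y_l\mid Y_j)}\le\Lambda_{j,l},\qquad\mathbb E(\Lambda_{j,l}\mid Y_j)=V.$$
Let $\Lambda$ be the maximum of $1$ and of all the numbers $\Lambda_{j,l}$ and $\Lambda_{j,j+1}\Lambda_{j+1,l}$ with $0\le j<l\le k$. Successive conditioning gives $\mathbb E\Lambda\le ck^2V^2$.

*Step B.* Fix the data. Let $x_0\sim\mu_0$ and $x_{j+1}\sim Q_{j+1}(x_j,\cdot)$. For the GOPF put $X_j=x_j$. For the OPF put $X_j=(x_j,x_{j+1})$ for $j<k$, and $X_k=x_k$. Each algorithm is then the usual multinomial particle system for the chain $(X_j)$ with potentials
$$G_j(X_j)=g_{j+1}(x_j)/p(y_{j+1}\mid Y_j).$$
Write $\pi_j^N$ for its empirical measures, so that $\pi_k^N=\mu_k^N$. Define
$$Z_j=\prod_{i<j}\pi_i^N(G_i),\qquad F_{j,l}\varphi(X_j)=\mathbb E\Big(\varphi(X_l)\prod_{i=j}^{l-1}G_i(X_i)\,\Big|\,X_j\Big).$$
By (2.1) and Step A, $F_{j,l}1\le\Lambda$.

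For $|\varphi|\le1$, the sequence $Z_j\pi_j^N(F_{j,l}\varphi)$, $0\le j\le l$, is a martingale. By (2.1), its mean is $1$ when $\varphi=1$, and is $\mu_k(\varphi)$ when $l=k$.

Condition on the particles before step $j$. They determine $Z_j$, and the particles at step $j$ are then i.i.d. Since $(F_{j,l}\varphi)^2\le\Lambda F_{j,l}1$, the conditional variance of the $j$th term is at most $\Lambda Z_j/N$ times the conditional mean of $Z_l$. Summing and using the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\big(Z_l\pi_l^N(\varphi)\mid Y_k\big)\le\frac{(k+1)\Lambda}{N}\max_{j\le k}\mathbb E(Z_j^2\mid Y_k).\tag{4.1}$$
The maximum is finite because the potentials are bounded.

Suppose that $(k+1)\Lambda\le N/2$. Taking $\varphi=1$ in (4.1) shows that the maximum is at most $2$. Now take $\varphi=(f-\mu_k(f))/2$ and use
$$|\pi_k^N(\varphi)|\le|Z_k\pi_k^N(\varphi)|+|Z_k-1|.$$
The conditional mean square error is at most $32(k+1)\Lambda/N$. The same bound is trivial when $(k+1)\Lambda>N/2$. Averaging over the data completes the proof. ∎

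### 4.2 Recovery of a Lost Ensemble

Say that time $s$ is *covered* if $\nu_s$ gives mass at least $\frac12$ to the points close to $u_s$. In regime G every time is covered.

**Lemma 4.4.** *Work in regime S. Condition on the signal, the data and the generations before $t$, and suppose that a visit starts at $t$. Then time $t+n_1+L+1-\iota$ is covered with probability at least $\frac12$.*

*Proof.* Relabel time $t+n_1+1+i$ as $i$, for $-1\le i\le L$, and relabel $z_j$ and $\alpha_j$ to match. Below, $o(1)$ refers to $\varepsilon\to0$.

*Step A: local form of the algorithm.* With probability $1-o(1)$, all particle noises during the visit are at most $c\gamma\ell$. Represent a position $x$ at time $i$ by
$$X=C_0^{-1/2}(x-z_i)/(\gamma\ell).$$
By (2.3), all members of generations $-1,\dots,L$ then lie in a ball $|X|\le R$, where $R\ge1$ does not depend on $L$.

Put $A_i=C_0^{-1/2}J(z_i)C_0^{1/2}$, so that $|A_i|=\alpha_i$. Put $E_i=\gamma S^{-1/2}HD\psi(z_i)C_0^{1/2}$, which is bounded independently of $\gamma$. During the visit, $y_i=Hz_i+O(\gamma)$. The following therefore hold uniformly on bounded sets.

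- A child of a particle at $X$ in generation $i$ has law $N(A_iX+o(1),\ \ell^{-2}I)$.
- Up to a common factor, a member of generation $i$ with ancestral line $(X_j)$ has weight $N^{-|E_{i-\iota}X_{i-\iota}|^2/2+o(1)}$.

Let $N^{\omega_i}$ be the average weight of generation $i$, with the same common factor removed. We will need no estimate on the random number $\omega_i$.

*Step B: counting lines.* Cover the ball by finitely many disjoint cubes of side $h$, which we call cells. In this step, constants may depend on $L$ but not on $h$, and $\varepsilon$ is small depending on $h$.

Fix $1\le j\le L$ and a path $\mathbf x=(x_{j-2},\dots,x_L)$ in the ball. For $i\ge j-1$, let $\mathcal N_i(\mathbf x)$ be the number of members of generation $i$ whose ancestral line passes through the cells of $x_{j-2},\dots,x_i$. We consider only paths with $\mathcal N_{j-1}(\mathbf x)\ge1$, and define
$$\phi_i(\mathbf x)=\log_N\mathcal N_{j-1}(\mathbf x)-\sum_{l=j-1}^{i-1}\Big(\tfrac12|E_{l-\iota}x_{l-\iota}|^2+\tfrac12|x_{l+1}-A_lx_l|^2+\omega_l\Big).\tag{4.2}$$
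The generations up to $i$ determine $\phi_{i+1}$. Given them, $\mathcal N_{i+1}$ is binomial, and by Step A its mean is $\mathcal N_i\,N^{\phi_{i+1}-\phi_i+O(h)}$.

It follows that there is $c_L$ such that, with probability $1-o(1)$, both of the following statements hold for all $j$ and $\mathbf x$:
$$\mathcal N_i(\mathbf x)\le N^{\phi_i(\mathbf x)+c_Lh}\quad\text{for }j\le i\le L,\tag{4.3}$$
$$\min_{j\le i\le L}\phi_i(\mathbf x)\ge c_Lh\quad\Longrightarrow\quad\mathcal N_L(\mathbf x)\ge N^{\phi_L(\mathbf x)-c_Lh}.\tag{4.4}$$

For (4.3), note that $\mathcal N_iN^{-\phi_i-ch(i-j+1)}$ is a supermartingale starting at $1$. It exceeds $N^h$ with probability at most $N^{-h}$.

For (4.4), note that a binomial variable with mean at least $N^h$ falls below half its mean with probability at most $\exp(-N^h/8)$. Outside these events, induction on $i$ shows that each successive mean is at least $N^h$, and gives the stated bound.

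There are finitely many sequences of cells, and moving a path within its cells changes $\phi_i$ by $O(h)$. The estimates therefore hold simultaneously for all paths.

*Step C: selection does not push outwards.* Call a sequence of cells for times $-1,\dots,L$ *heavy* if at least $N^{1-h}$ members of generation $L$ follow it. The other sequences account for $o(N)$ members in total.

Let $(X_i)$ be an ancestral line that follows a heavy sequence, and fix $b\in(0,1)$. We claim that, for small $h$,
$$\langle X_j-A_{j-1}X_{j-1},\,X_j\rangle\le b^2\qquad\text{for }1\le j\le L.\tag{4.5}$$

Suppose that this fails at $j$, and put $\mathbf x=(X_{j-2},\dots,X_L)$. All the counts along $\mathbf x$ are at least one, and the last is at least $N^{1-h}$. So (4.3) gives
$$\phi_i(\mathbf x)\ge-c_Lh\quad\text{for }j\le i\le L,\qquad\phi_L(\mathbf x)\ge1-(c_L+1)h.$$
Set $\vartheta=b^2/R^2$, and obtain $\tilde{\mathbf x}$ by multiplying $X_j,\dots,X_L$ by $1-\vartheta$. This does not change $\mathcal N_{j-1}$ or the numbers $\omega_l$. The transition term into time $j$ in (4.2) decreases by
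$$\vartheta\langle X_j-A_{j-1}X_{j-1},X_j\rangle-\tfrac12\vartheta^2|X_j|^2\ge\frac{b^4}{2R^2}.$$
Every other quadratic term is unchanged or is multiplied by $(1-\vartheta)^2$. Hence
$$\phi_i(\tilde{\mathbf x})\ge\phi_i(\mathbf x)+\frac{b^4}{2R^2}\qquad\text{for }j\le i\le L.$$
Choose $h$ so that $(2c_L+1)h<b^4/(2R^2)$. Then (4.4) gives $\mathcal N_L(\tilde{\mathbf x})>N$, which is impossible. This proves (4.5).

*Step D: conclusion.* By (4.5), $|X_j|^2\le\alpha_{j-1}|X_{j-1}||X_j|+b^2$. Therefore $|X_j|\le\alpha_{j-1}|X_{j-1}|+b$, and iteration gives
$$|X_{L-\iota}|\le c(a^L+b),$$
with $c$ independent of $L$. The corresponding position $x$ satisfies
$$|\psi(x)-\psi(u_{L-\iota})|\le c\gamma\ell(a^L+b)+c\gamma .$$
Choose $L$ large and $b$ small, then $h$, and finally $\varepsilon$. The right-hand side is then at most $\beta\gamma\ell$.

The positions at time $L-\iota$ on the $N$ ancestral lines of generation $L$ are exactly the particles $u_{L-\iota}^{(i)}$. So the expected fraction of these particles that are close to $u_{L-\iota}$ is $1-o(1)$. This equals the expected mass that $\nu_{L-\iota}$ gives to close points, and the lemma follows from Markov's inequality. ∎

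### 4.3 Proof of Theorems 4.1 and 4.2

We first show that, in either regime and for all $k\ge1$ and $|f|\le1$,
$$\mathbb E\,|\mu_k^N(f)-\mu_k(f)|^2\le cMn^3\gamma^{-2d}/N.\tag{4.6}$$
This is trivial if $2n>N$, and it follows from Lemma 4.3 if $k\le2n$. Suppose that neither case applies.

*Step A.* Let $\mathcal F_s$ contain the signal and data up to time $s$, and the history of the algorithm up to the formation of $\nu_s$. It does not contain the particles drawn from $\nu_s$. Let $\tau$ be the first covered time in $[k-2n,k-n]$, so that $\{\tau=s\}\in\mathcal F_s$.

In regime G, $\tau=k-2n$. In regime S, Lemmas 2.5 and 4.4 show that each block of length $T$ contains a covered time with conditional probability at least $\gamma^{q_1}/2$. By (2.5), $\tau$ exists except with probability $1/N$.

*Step B.* For $s\in[k-2n,k-n]$, let $\bar\mu^s$ be the exact filter at time $k$ started from the prior $\nu_s$ at time $s$. Let
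$$\tilde\mu^s=\mathbb P(u_k\in\cdot\mid u_{s+1},y_{s+2},\dots,y_k),$$
which does not depend on a prior. The squared error is at most three times
$$|\mu_k^N(f)-\bar\mu^s(f)|^2+|\bar\mu^s(f)-\tilde\mu^s(f)|^2+|\tilde\mu^s(f)-\mu_k(f)|^2.\tag{4.7}$$
Conditionally on $Y_s$, Theorem 2.6 applies with prior $\mu_s$ and horizon $k-s$. The last term thus has expectation at most $c/N$. Its total contribution, summed over $s$, is at most $cn/N$.

*Step C.* Given $\mathcal F_s$, the future is generated by drawing $u_{s+1}$ from $P(u_s,\cdot)$ and, independently, $N$ particles from $\nu_s$. Suppose that $u_{s+1}$ were drawn from $\nu_sP=\int\nu_s(dx)P(x,\cdot)$ instead. We would then have exactly the model and the algorithm with initial law $\nu_s$. By Lemma 4.3 and Theorem 2.6, the first two terms of (4.7) would have expectation at most $cn^3\gamma^{-2d}/N$.

If $s$ is covered, (2.4) gives
$$P(u_s,v)\le2M\,(\nu_sP)(v)\qquad\text{for }v\in B(u_s).$$
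The complement of $B(u_s)$ has probability at most $N^{-2}$ under $P(u_s,\cdot)$. On $\{\tau=s\}$, the true conditional expectation of the first two terms is therefore at most $cMn^3\gamma^{-2d}/N$. Summing over these disjoint events proves (4.6).

*Step D.* The signal and each particle at time $k$ equal $Ky_k$ plus a bounded vector plus an $N(0,C)$ variable. For the OPF, this uses the fact that the last resampling does not depend on the last proposal noises. In particular, $\mathcal E_k^N\le c$.

Apply (4.6) to the coordinates of $x-Ky_k$, truncated at level $c\ell$ and rescaled. The truncation costs at most $c/N$ in mean square. Hence
$$\sup_{k\ge1}\mathcal E_k^N\le c\,\ell^2Mn^3\gamma^{-2d}/N.$$

In regime G, the right-hand side is at most $cM^7\ell^8\gamma^{-2d}/N$, and
$$M^7\le\exp(c\gamma^{-2}+c\ell/\gamma)\le N^{\delta/2}\exp(c_\delta\gamma^{-2}).$$
After enlarging $c_\delta$, this proves Theorem 4.2 for $N\ge3$.

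In regime S, the right-hand side is at most $cM^7\ell^8\gamma^{-q}/N$, with $q=3q_1+2d+3$ and $M\le N^{2c_2\beta}$. Choosing $\beta$ and then $\varepsilon$ small proves Theorem 4.1 for $N\ge\gamma^{-1}$.

In both theorems, the remaining values of $N$ follow from $\mathcal E_k^N\le c$. ∎

## 5 Accuracy for Optimal Particle Filters

### 5.1 Sufficient Ensemble Sizes

Call an estimator *accurate* if its mean square error has $\limsup_{k\to\infty}$ of order $O(\gamma^2)$ as $\gamma\to0$.

**Corollary 5.1.** *Let Assumption 2.1 hold. Suppose that either*

*(i) Assumption 2.2 holds and $\gamma^{-q-3}\le N\le\exp(\varepsilon/\gamma^2)$, with $q$ as in Theorem 4.1 and $\varepsilon$ sufficiently small; or*

*(ii) $N\ge\exp(c/\gamma^2)$, with $c$ sufficiently large.*

*Then, as $\gamma\to0$ and uniformly in $k\ge1$,*
$$\mathbb E|m_k^N-u_k|^2=\mathbb E|m_k-u_k|^2+o(\gamma^2).$$
*In particular, the ensemble mean is accurate if and only if the Bayesian mean is.*

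*Proof.* Given $Y_k$, the ensemble is independent of $u_k$. The two expectations therefore differ by exactly $\mathbb E|m_k^N-m_k|^2$. Apply Theorem 4.1 with $\delta<1/(q+3)$, or Theorem 4.2 with $\delta=\frac12$. ∎

### 5.2 Polynomially Many Particles Are Necessary

Since $\psi$ is bounded, the signal satisfies Doeblin's condition. Its law converges in total variation to an invariant law $\pi_\gamma$, which has a density. For Lipschitz $\psi$, the Lyapunov exponent of 3DVAR is
$$\lambda_\gamma=\inf_{n\ge1}\frac1n\,\mathbb E\log|J(u_{n-1})\cdots J(u_0)|,\qquad u_0\sim\pi_\gamma .$$

Call $u$ *regular* if $D\psi$ exists and is Lipschitz, with a fixed constant, on the ball of radius $\gamma^{1/2}$ about $u$. We assume that irregular points have $\pi_\gamma$-measure $o(1/\log(1/\gamma))$. This is automatic when $\psi$ is $C^2$.

**Theorem 5.2.** *Let Assumption 2.1 and this regularity condition hold. Suppose that $\psi$ is Lipschitz, that $H$ is invertible, and that $\liminf_{\gamma\to0}\lambda_\gamma>0$. Then the Bayesian mean is accurate. However, there is $\theta>0$ such that, for small $\gamma$ and every $N\le\gamma^{-\theta}$,*
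$$\limsup_{k\to\infty}\mathbb E|m_k^N-u_k|^2\ge\theta\gamma^2\log(1/\gamma).$$

*Proof.* The Bayesian mean is accurate because the estimator $H^{-1}y_k$ is. In this proof put $\ell^2=\theta\log(1/\gamma)$, so that $\log N\le\ell^2$. Constants do not depend on $\theta$, and $o(1)$ refers to $\gamma\to0$. Suppose, for a contradiction, that
$$\mathbb E|m_k^N-u_k|^2\le\gamma^2\ell^2\qquad\text{for all large }k.\tag{5.1}$$

*Step A: the whole ensemble is usually near the signal.* Put
$$v_i=S^{-1/2}H\big(\psi(u_{k-1}^{(i)})-\psi(u_{k-1})\big),\qquad W=S^{-1/2}\big(y_k-H\psi(u_{k-1})\big).$$
The vector $W$ is standard Gaussian and independent of the $v_i$, and $w_k^{(i)}\propto e^{-|W-v_i|^2/2}$. Let $\bar v=\sum_iw_k^{(i)}v_i$.

Given the signal, the data and the previous particles, the expectation of $m_k^N$ is $(I-KH)\sum_iw_k^{(i)}\psi(u_{k-1}^{(i)})+Ky_k$. Since $I-KH$ is invertible, (5.1), (2.2) and Jensen's inequality give $\mathbb E|\bar v|^2\le c\ell^2$. Gaussian integration by parts then gives
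$$\mathbb E\sum_iw_k^{(i)}|v_i-\bar v|^2=\mathbb E\operatorname{div}_W\bar v=\mathbb E\langle W,\bar v\rangle\le c\ell .$$
It follows that $\mathbb E\min_i|v_i-W|^2\le c\ell^2$.

The indices for which $|v_i-W|^2$ exceeds this minimum by $6\ell^2$ have total weight at most $Ne^{-3\ell^2}$. With probability $1-o(1)$, none of them is selected and all noises at this step are at most $c\gamma\ell$. Since $H$ is invertible, for every $\epsilon>0$ there is $R\ge1$ such that
$$\mathbb P\Big(\max_i|u_k^{(i)}-u_k|>R\gamma\ell\Big)\le\epsilon\tag{5.2}$$
for small $\gamma$ and all large $k$.

*Step B: there are many expanding times.* Choose $\chi>0$ with $\lambda_\gamma\ge\chi$ for small $\gamma$. Choose $A\ge\chi$ such that $(I-KH)\psi$ has Lipschitz constant at most $e^A$. Let $n=\lfloor\log(1/\gamma)/(4A)\rfloor$ and $p_0=\chi/(4A)$.

Consider a window so late that the signal in it is within $o(1)$ of stationarity in total variation, and label its times $0,\dots,n$. Set
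$$\Phi_j=J(u_{n-1})\cdots J(u_j),\qquad\Phi_n=I,\qquad b_j=\log|\Phi_j|-\chi(n-j)/4 .$$
In stationarity, $\mathbb E\log|\Phi_0|\ge\chi n$, while $\log|\Phi_0|\le An$. Hence $\mathbb P(b_0\ge\chi n/2)\ge p_0-o(1)$.

Call $j$ a *record* if $b_j\ge\chi n/4$ and $b_j\ge b_i$ for all $i>j$. We have $b_n=0$ and $b_j\le b_{j+1}+A$. On the event $b_0\ge\chi n/2$, there are therefore at least $p_0n$ records. At a record,
$$|\Phi_j|\ge e^{\chi n/4},\qquad\sum_{i=j}^n|\Phi_i|\le c|\Phi_j|.\tag{5.3}$$

Take $\epsilon=p_0^2/4$ in (5.2) and average over $j$. There is a deterministic $j$ for which the following hold together, with probability at least $p_0^2/2$:

- $j$ is a record;
- all particles at time $j-1$ are within $R\gamma\ell$ of the signal;
- all signal states in the window are regular, and the noises producing them are at most $c\gamma\ell$.

*Step C: one bad observation causes a large error.* Condition on the entire signal and on the data and particles up to time $j-1$, within the event just described. Choose a unit vector $v$ with $|\Phi_jv|=|\Phi_j|$, and a constant $B\ge1$.

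The matrix $K$ is invertible. With conditional probability at least $e^{-cB^2\ell^2}$, we therefore have
$$|K\eta_j-B\gamma\ell\,v|\le\gamma,$$
while all the other observation and particle noises from time $j$ to time $n$ are at most $c\gamma\ell$.

The error along any ancestral line satisfies
$$e_{i+1}=(I-KH)\big(\psi(u_i+e_i)-\psi(u_i)-\xi_i\big)+K\eta_{i+1}+\zeta_i .$$
Thus $e_j=B\gamma\ell\,v+O(R\gamma\ell)$. Since $e^{An}\le\gamma^{-1/4}$, we have $|e_i|\le\gamma^{2/3}$ for $j\le i\le n$ when $\gamma$ is small. Regularity then gives $e_{i+1}=J(u_i)e_i+O(\gamma\ell)$. By (5.3), every particle at time $n$ satisfies
$$|e_n-B\gamma\ell\,\Phi_jv|\le cR\gamma\ell\,|\Phi_j|,$$
and so does the ensemble mean. Fix $B\ge cR+1$. Then
$$\mathbb E|m_n^N-u_n|^2\ge\tfrac12p_0^2\,\gamma^2\ell^2\exp\big(\chi n/2-cB^2\ell^2\big).$$
If $\theta$ is small, the exponential tends to infinity as $\gamma\to0$. This contradicts (5.1). ∎

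### 5.3 Exponentially Many Particles Can Be Necessary

In the next example the signal is stable, but the optimal proposal introduces a false equilibrium.

**Theorem 5.3.** *Let $d=2$, $H=(1,0)$, $\Sigma_0=I$ and $\Gamma_0=1$. Let*
$$\psi(x)=4\varphi(x_2-x_1)\,(1,1),\qquad\varphi(s)=\min\{\max\{s,0\},1\}.$$
*Then the Bayesian mean is accurate. However, there is $\varepsilon>0$ such that, for $\gamma\le\varepsilon$ and every $N\le\exp(\varepsilon/\gamma^2)$,*
$$\liminf_{k\to\infty}\mathbb E|m_k^N-u_k|^2\ge\tfrac1{16}.$$

*Proof.* Write $s(x)=x_2-x_1$. Since $s\circ\psi=0$, we have $|u_k|\le c(|\xi_{k-1}|+|\xi_{k-2}|)$ for $k\ge2$. The estimator $0$ is therefore accurate, and so is the Bayesian mean.

Here $K=(\frac12,0)^*$. Along an ancestral line, the values $s_k$ of $s$ satisfy
$$s_{k+1}=2\varphi(s_k)-\tfrac12y_{k+1}+s(\zeta_k).\tag{5.4}$$
Say that the ensemble is *trapped* if $s\ge1$ for every member of the current generation.

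Put $\ell^2=\log(N/\gamma)$, and consider a block of $T=\lceil\log_2(1/\gamma)\rceil+3$ steps. Require the observation noise at the second step to lie within $\gamma$ of $-B\gamma\ell$, and all other noises in the block to be at most $c\gamma\ell$. For fixed $B$, this event has probability at least $(\gamma/N)^b$, for some constant $b$.

On this event there is a constant $c'$, independent of $B$, with the following properties. At the second step, every line has $s\ge(B/2-c')\gamma\ell$, because $\varphi\ge0$. At later steps, $s_{k+1}\ge2\varphi(s_k)-c'\gamma\ell$.

Choose $B$ so that $s-c'\gamma\ell\ge\gamma$ at the second step, and $\varepsilon$ so that $c'\gamma\ell\le1$. Then $s_k-c'\gamma\ell$ at least doubles at each step until $s_k\ge1$, after which $s_k\ge1$ persists through the block. The ensemble is therefore trapped at the end of the block, whatever its initial state.

Consider the $\lceil2(N/\gamma)^b\rceil$ blocks preceding a large time $k$. The events above are independent, so at least one occurs with probability at least $1-e^{-2}$.

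By (5.4), a trapped ensemble stays trapped unless some noise variable exceeds a fixed positive constant. The probability that this happens anywhere in these blocks is at most
$$cNT(N/\gamma)^b\exp\big(-1/(c\gamma^2)\big),$$
which is small when $\varepsilon$ is small. Hence, with probability at least $\frac12$, we have $s(m_k^N)\ge1$ and $s(u_k)\le\frac12$. On this event $|m_k^N-u_k|^2\ge\frac18$. ∎

### 5.4 Chaotic Examples

Let $\mathsf T:[0,1]\to[0,1]$ be the piecewise linear map through $(0,1)$, $(\frac14,0)$, $(\frac34,1)$ and $(1,0)$. Its slopes are $-4$, $2$ and $-4$. Extend it to an even, $2$-periodic function on $\mathbb R$.

**Corollary 5.4.** *Let $\psi=\mathsf T$, $H=1$, $\Sigma_0=r^2$ and $\Gamma_0=1$, with $1<r^2<2\sqrt2-1$. There are $0<\theta_1<\theta_2$ and $\varepsilon>0$ such that the ensemble mean is inaccurate for $N\le\gamma^{-\theta_1}$ and accurate for $\gamma^{-\theta_2}\le N\le\exp(\varepsilon/\gamma^2)$.*

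*Proof.* Here $I-KH=(1+r^2)^{-1}$. Take $z_j=\frac12$. The map is linear near $\frac12$, and $|\mathsf T(x)-\frac12|\le2|x-\frac12|$ for all $x$. Conditions (a) and (b) of Assumption 2.2 therefore hold when $r^2>1$.

Each interval of monotonicity of $\mathsf T^k$ in $[0,1]$ has length at most $2^{-k}$ and is mapped onto $[0,1]$. So every point of $[0,1]$ is within $2^{-k}$ of a $k$th preimage of $\frac12$, which gives (c).

The map $\mathsf T$ preserves Lebesgue measure on $[0,1]$. So does the operation of adding Gaussian noise and folding back into $[0,1]$. Under $\pi_\gamma$, the folded signal is therefore uniform. Irregular points have measure $O(\gamma^{1/2})$, and
$$\lambda_\gamma=\tfrac32\log2-\log(1+r^2)>0 .$$
Now apply Theorem 5.2 and Corollary 5.1. ∎

**Remark 5.5.** For a partially observed example, take $\psi(x_1,x_2)=(\mathsf T(x_2),\mathsf T(x_1))$, $H=(1,0)$, $\Sigma_0=r^2I$ and $\Gamma_0=1$. The estimator $(y_k,\mathsf T(y_{k-1}))$ shows that the Bayesian mean is accurate. At the fixed point $(\frac12,\frac12)$ we have $\alpha_j=2(1+r^2)^{-1/2}$. The argument above verifies Assumption 2.2 for $r^2>3$, so polynomial ensembles are accurate in this range.

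Where both slopes are $-4$, the matrix $J$ has spectral radius $4(1+r^2)^{-1/2}$. For $3<r^2\le15$, the 3DVAR map is therefore not a contraction in any norm. ∎
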